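\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\renewcommand{\S}{\mathbb S}
\renewcommand{\L}{\mathscr L}
\newcommand{\M}{\mathscr M}
\newcommand{\ep}{\epsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\spn}{span}

\title{\bf Conditioning of maximal entropy\\ in generic moment bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Membership in a moment body, a linear image in $\R^m$ of the density matrices of size $n$, can be decided by minimizing a log-partition function. The known bound on the condition number is exponential in $1/\delta$, where $\delta$ is the distance of the queried point to the boundary. We determine the worst-case growth as $\delta\to0$ when the linear map is generic. Up to logarithms it is $\delta^{-3/2}$ for $m\le n/2+2$ and $\delta^{-2}$ up to $m=n$. It is polynomial of arbitrarily high degree for $m=n+1$, and exponential in $\delta^{-1/2}$ from $m=n+2$ on. Apart from a few extreme sizes, each bound is attained, logarithm included, on an open set of data. The last one is attained with high probability by Gaussian data with sufficiently many moments. We deduce improved generic convergence rates for the gradient method, both inside the body and on its boundary.
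\end{abstract}

\section{Introduction}

Entropy maximization turns a semidefinite feasibility problem into a smooth unconstrained problem. Given symmetric matrices $A_1,\dots,A_m$ of size $n$, a density matrix with prescribed moments $b_i=\tr(A_iX)$ is found by minimizing a log-partition function on $\R^m$. First-order methods for such duals have recently been analyzed in \cite{CL,H,LMPW}. Their speed depends on the norm of the minimizer and on the curvature around it.

Henrion \cite{H} controls both quantities by the margin $\delta$, the distance from $b$ to the boundary of the set of attainable moments, called the moment body. After pre-conditioning, the minimizer has norm at most $(\log n)/\delta$ and the condition number is at most $\frac12n^{1+\sqrt2/\delta}$. We ask whether such a blow-up really occurs as $b$ approaches the boundary of a fixed body, and whether it survives a small perturbation of the matrices.

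The growth $e^{c/\delta}$ does occur, but only for exceptional data. For generic data the answer depends on the number of moments, with a transition just above $m=n$. Let $\kappa(\delta)$ be the largest condition number at the minimizer, over all targets with margin at least $\delta$. Write $\ell:=\log(2/\delta)$ and $N:=n(n+1)/2$. For $n\ge6$ we obtain four regimes:
\[
\begin{array}{ll}
\toprule
\text{number of moments}&\text{worst generic growth of }\kappa(\delta)\\
\midrule
3\le m\le (n+4)/2&\delta^{-3/2}\,\ell\\
(n+5)/2\le m\le n&\delta^{-2}\,\ell\\
m=n+1&\text{polynomial, of arbitrarily high degree}\\
n+2\le m\le N-2&\exp\bigl(\Theta(\delta^{-1/2}\,\ell)\bigr)\\
\bottomrule
\end{array}
\]
In each row, the upper bound holds for almost all data (Theorems~\ref{norm} and~\ref{poly}), and a matching lower bound holds on a nonempty open set (Theorem~\ref{sharp}). The constants depend on the data. The last regime is produced by edges of the polar spectrahedron along which the matrix pencil has a kernel of dimension at least two. Such edges can survive perturbation as soon as $m\ge n+2$.

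For commuting matrices the body is a polytope, and approximate minimizers exist whose norm is logarithmic in the accuracy, uniformly in $b$ \cite{SV,BLNW}. For local spin Hamiltonians, strong convexity of the log-partition function is established in \cite{AAKS}, and independently of the volume in \cite{JW}. These estimates are expressed in terms of the inverse temperature, not of the margin, and they decay at least exponentially with it. Weis and Knauf \cite{WK} discovered that the maximum entropy state can be discontinuous on the boundary, and our exceptional example adapts their construction. Square-root singularities are familiar from semidefinite error bounds \cite{St} and from the boundary forces of density matrix functional theory \cite{SS,W}. The same second-order effect underlies Lemma~\ref{schur}. To our knowledge, the dependence of the curvature on the margin for generic data has not been determined before.

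\subsection{Outline}

Section~\ref{s:generic} identifies the generic properties that we need. Section~\ref{s:geom} expresses margin and curvature as two minimization problems over the same matrix space, and bounds the norm of the minimizer. Section~\ref{s:poly} proves the polynomial upper bounds. Section~\ref{s:sharp} constructs the open sets on which the bounds are attained, and Section~\ref{s:random} treats Gaussian data. Section~\ref{s:conv} applies the results to the gradient method.

\subsection{Notations}

$\S^n$ is the space of real symmetric matrices with the trace inner product, and $\|\cdot\|$ is the Euclidean or spectral norm. We put $E_{ii}:=e_ie_i^T$, $E_{ij}:=e_ie_j^T+e_je_i^T$ for $i\ne j$, and $[M,\Omega]:=M\Omega-\Omega M$. Splitting the indices after $r$ divides a symmetric matrix into a \emph{leading} block of size $r$, a \emph{lower} block of size $(n-r)\times r$ and a \emph{trailing} block. A plane is a linear subspace of dimension two.

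We write $u\lesssim v$ if $u\le Cv$ for a constant $C$ depending on the data, and $u\asymp v$ if also $v\lesssim u$. In an argument along a sequence, constants may depend on the sequence, and inequalities are meant for large indices.

\section{Generic moment bodies}\label{s:generic}

Suppose that the space
\[
\boxed{\L:=\spn(I,A_1,\dots,A_m)\subset\S^n}
\]
has dimension $m+1$, and let $\L_+$ be its cone of positive semidefinite elements. After the pre-conditioning of \cite{H}, which preserves $\L$, the $A_i$ are traceless and orthonormal. Let $A(y):=\sum_iy_iA_i$ and $\mathcal A(X):=(\tr A_iX)_i$. The moment body and the dual function are
\[
\M:=\{\mathcal A(X):X\succeq0,\ \tr X=1\},\qquad f(y):=\log\tr e^{A(y)}-b^Ty .
\]
We use the following facts from \cite[Sections 3--6]{H}. With $X=X(y):=e^{A(y)}/\tr e^{A(y)}$, one has $\nabla f(y)=\mathcal A(X)-b$ and
\begin{equation}\label{hess}
v^T\nabla^2f(y)v=\int_0^1\tr\bigl(A(v)X^sA(v)X^{1-s}\bigr)ds-\bigl(\tr A(v)X\bigr)^2 .
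\end{equation}
Moreover $0\prec\nabla^2f\preceq\frac12I$, the body lies in the open unit ball, and $y\mapsto\mathcal A(X(y))$ is a diffeomorphism from $\R^m$ onto the interior of $\M$.

Every $y$ is therefore the minimizer for exactly one target. Its margin and curvature are
\[
\delta_y:=\mathrm{dist}\bigl(\mathcal A(X(y)),\partial\M\bigr),\qquad \alpha_y:=\lambda_{\min}(\nabla^2f(y)),
\]
and we define
\[
\boxed{\kappa(\delta):=\max\Bigl\{\frac1{2\alpha_y}:\delta_y\ge\delta\Bigr\}.}
\]
This function depends only on $\L$, and is invariant under orthogonal conjugation of $\L$.

The spaces $\L$ form the Grassmannian of $m$-dimensional subspaces of $\S^n/\R I$. It has dimension $md$, where $d:=\dim\L^\perp=N-1-m$. A property is \emph{generic} if it holds on an open set of full measure. We shall invoke the following properties separately.

\begin{assumption}\label{A1}
For every nonzero $Z\in\L_+$, each quadratic form on $\ker Z$ is the restriction of an element of $\L$.
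\end{assumption}

\begin{assumption}\label{A2}
No two independent elements of $\L$ have a common plane in their kernels.
\end{assumption}

\begin{assumption}\label{A3}
If $U,M\in\L$ and a plane $K$ satisfy $UK=0$ and $MK\subset K$, then $I,U,M$ are linearly dependent.
\end{assumption}

\begin{assumption}\label{A4}
If $Z,V\in\L$ are independent and $\dim\ker Z\ge3$, then $\ker Z\cap\ker V=0$.
\end{assumption}

The first one is the usual nondegeneracy condition of eigenvalue and semidefinite optimization \cite{SF,AHO}.

\begin{lemma}\label{generic}
Assumption~\ref{A1} is generic for all $m$. Assumptions~\ref{A2}, \ref{A3} and \ref{A4} are generic for $m\le n+1$, $m\le n$ and $2m\le n+4$ respectively.
\end{lemma}

\begin{proof}
The exceptional sets are semialgebraic, so it suffices to show that their dimension is less than $md$.

If Assumption~\ref{A1} fails, a nonzero $B\in\L^\perp$ has its range in $K=\ker Z$, and $\tr B=0$. For $\dim K=r$, the triples $(K,\R Z,\R B)$ depend on
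\[
r(n-r)+\tbinom{n-r+1}2-1+\tbinom{r+1}2-2=N-3
\]
parameters. For each triple, the spaces with $\spn(I,Z)\subset\L\subset B^\perp$ form a Grassmannian of dimension $(m-1)(d-1)=md-N+2$. The total is $md-1$.

Each of the other assumptions forbids a family of planes of $\S^n/\R I$. Containing a given plane is a condition of codimension $2d=2N-2-2m$. The symmetric matrices annihilating a given subspace of dimension $1$, $2$ or $3$ form a space of dimension $N-n$, $N-2n+1$ or $N-3n+3$. Those preserving a given plane form a space of dimension $N-2n+4$. Choosing first the subspaces of $\R^n$ and then the matrices, the three families have dimension at most
\begin{align*}
2(n-2)+2(N-2n-1)&=2N-2n-6,\\
2(n-2)+(N-2n)+(N-2n+1)&=2N-2n-3,\\
3(n-3)+2+(N-3n+2)+(N-n-2)&=2N-n-7 .
\end{align*}
Here $M$ is counted modulo $I,U$ and scaling, and $V$ modulo $Z$ and scaling. These numbers are less than $2d$ in the stated ranges.
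\end{proof}

\section{Margin and curvature}\label{s:geom}

\subsection{Variational descriptions}

Let $H=H(y):=\lambda_{\max}(A(y))I-A(y)$. As $y$ varies, $H$ runs over all singular elements of $\L_+$. Denote its eigenvalues by
\[
0=h_1\le h_2\le\dots\le h_n=:t,
\]
with orthonormal eigenvectors $q_i$. The spread $t$ is a norm of $y$, so $t\asymp\|y\|$. In this section and the next, blocks and entries $U_{ij}:=q_i^TUq_j$ refer to this eigenbasis, and we drop the subscript from $\delta_y$ and $\alpha_y$. Define
\[
\boxed{Q(U):=\sum_{i,j}U_{ij}^2\,\frac{e^{-\min(h_i,h_j)}}{1+|h_i-h_j|}.}
\]

\begin{lemma}\label{dict}
Uniformly in $y$,
\[
\delta\asymp\min_{Y\in\L_+,\ \|Y\|=1}\tr(Ye^{-H}),\qquad\alpha\asymp\min_{U\in\L,\ \|U\|=1}Q(U).
\]
\end{lemma}

\begin{proof}
We have $X=e^{-H}/\tr e^{-H}$ and $1\le\tr e^{-H}\le n$. The support function of $\M$ is $\lambda_{\max}(A(v))$, whence $\delta=\min_{\|v\|=1}\tr(H(v)X)$. Taking $Y=H(v)/\|H(v)\|$ gives one inequality. Conversely, every $Y\in\L_+$ equals $aI+H(v)$ with $a\ge0$, so that $\tr(YX)\ge a+\delta\|v\|\gtrsim\delta\|Y\|$.

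Now write $U\in\L$ as $A(v)+(a-\tr A(v)X)I$. Then $\|U\|^2\asymp\|v\|^2+a^2$. If $p_i$ are the eigenvalues of $X$, formula \eqref{hess} gives
\[
v^T\nabla^2f(y)v+a^2=\sum_{i,j}U_{ij}^2\int_0^1p_i^sp_j^{1-s}ds .
\]
The integral equals $\max(p_i,p_j)(1-e^{-x})/x$ with $x=|h_i-h_j|$, and $(1-e^{-x})/x\asymp1/(1+x)$. So the right-hand side is comparable to $Q(U)$. Since $\alpha\le\frac12$, the second estimate follows.
\end{proof}

The definition of $Q$ yields
\begin{equation}\label{entries}
U_{ii}^2\le e^{h_i}Q(U),\qquad\|Uq_i\|^2\le(1+t)e^{h_i}Q(U),\qquad Q(U)\ge e^{-t}\|U\|^2 .
\end{equation}
The choice $Y=H/t$ yields $\delta\lesssim t^{-1}\sum_ih_ie^{-h_i}$, and hence
\begin{equation}\label{gap}
\delta\lesssim e^{-h_2},\qquad\text{and}\qquad\delta\lesssim h_2e^{-h_2}/t\quad\text{if }h_2\ge1 .
\end{equation}
We shall also use repeatedly that $\|Yx\|^2\le x^TYx$ when $0\preceq Y\preceq I$.

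\begin{example}
Let $n=5$, $Z=\diag(0,0,1,1,1)$, $U=E_{44}-E_{55}$ and $\L=\spn(I,Z,E_{13},U)$. As in \cite{WK}, the first three coordinates describe a disk with an extra state on its boundary. The matrix $H=I+(\ep^{-2}-1)Z+\ep^{-1}E_{13}\succeq0$ annihilates $e_1-\ep e_3$ and fixes $e_2$, and $Q(U)=2e^{-1/\ep^2}$.

Suppose that unit matrices $Y\in\L_+$ satisfy $\tr(Ye^{-H})=o(\ep^2)$ along a sequence $\ep\to0$. Then $Y(e_1-\ep e_3)=o(\ep)$, and $e_1^TYe_1=e_2^TYe_2=o(\ep^2)$ gives $Ye_1=o(\ep)$. Thus $Ye_3\to0$ and $\tr Y=2e_1^TYe_1+3e_3^TYe_3\to0$, which is absurd. The margin is therefore $\gtrsim\ep^2$, and $\kappa(\delta)\ge e^{c/\delta}$ for small $\delta$. Without genericity, the exponential order in \cite{H} cannot be improved.
\end{example}

\subsection{Norm of the minimizer}

\begin{lemma}\label{schur}
Under Assumption~\ref{A1}, uniformly in $y\ne0$ and $\Lambda\ge0$,
\[
\delta\lesssim\frac{\Lambda^2}{t^2}+\frac1t\sum_{h_i>\Lambda}h_ie^{-h_i}.
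\]
\end{lemma}

\begin{proof}
Suppose that the ratio of the two sides tends to infinity along a sequence. Since $\delta<1$, we have $\Lambda/t\to0$. After extraction, $H/t\to Z$ and the $q_i$ converge. The limits of $q_1,\dots,q_r$ span $\ker Z$ for some $r<n$.

By Assumption~\ref{A1}, the maps sending $W\in\L$ to its leading block of size $r$ converge to a surjection, so they have bounded right inverses. Choose $W\in\L$ with leading block $\diag(\min(h_i,\Lambda))$ and $\|W\|\lesssim\Lambda$. The leading block of $H-W$ is positive semidefinite, its lower block is $O(\Lambda)$, and its trailing block is $\succeq ctI$ with $c>0$. By a Schur complement,
\[
Y:=H-W+C\Lambda^2t^{-1}I\succeq0
\]
for a suitable $C$. We have $\|Y\|\asymp t$ and $Y_{ii}=\max(h_i-\Lambda,0)+C\Lambda^2/t$ for $i\le r$. For $i>r$ we have $h_i>\Lambda$ and $Y_{ii}\le2h_i$. Lemma~\ref{dict} now shows that the ratio is bounded, a contradiction.
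\end{proof}

\begin{theorem}[any number of moments]\label{norm}
Under Assumption~\ref{A1}, the minimizer $y$ for a target with margin $\delta$ satisfies $\|y\|\lesssim\delta^{-1/2}\ell$. Moreover
\[
\boxed{\log\kappa(\delta)\lesssim\delta^{-1/2}\ell .}
\]
\end{theorem}

\begin{proof}
For $t\ge e$, Lemma~\ref{schur} with $\Lambda=\log t$ gives
\begin{equation}\label{sqrt}
\delta\lesssim(\log t/t)^2 .
\end{equation}
Hence $\log t\lesssim\ell$, and then $1+t\lesssim\delta^{-1/2}\ell$. The latter is trivial for $t<e$. Finally $\alpha\gtrsim e^{-t}$ by \eqref{entries}.
\end{proof}

\section{Polynomial conditioning}\label{s:poly}

By Lemma~\ref{dict}, we have to turn a matrix $U$ with small $Q(U)$ into a positive semidefinite matrix with small mean. Call a sequence of pairs $(y,U)$, with $U\in\L$ and $\|U\|=1$, \emph{critical} if
\[
(1+t)\,Q/\delta\to0,\qquad Q:=Q(U).
\]
Along it $Q\to0$, so $t\to\infty$ by \eqref{entries}. We always extract a subsequence such that $H/t\to Z$, $U\to\bar U$ and $q_i\to\bar q_i$. By \eqref{entries} and \eqref{gap}, the quantity $\eta:=\|Uq_1\|+\|Uq_2\|$ satisfies
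\begin{equation}\label{eta}
\eta^2\lesssim te^{h_2}Q\lesssim tQ/\delta\to0 .
\end{equation}
Thus $\bar U$ annihilates the plane $K:=\spn(\bar q_1,\bar q_2)$, while $ZK\subset K$ and $Z\bar q_1=0$.

Whenever $\bar U=\pm Z$, we choose the sign of $U$ so that $\bar U=Z$, and we write
\begin{equation}\label{split}
U=aH/t+V,\qquad\tr(VH)=0,\qquad a\to1,\quad V\to0 .
\end{equation}
Note that $V\in\L$, $Vq_1=Uq_1$ and $Vq_2=Uq_2-a(h_2/t)q_2$.

\begin{lemma}\label{critical}
Under Assumptions~\ref{A1} and~\ref{A3}, a critical sequence satisfies:
\begin{enumerate}
\item[(i)] $h_2\to\infty$ and $Q\gtrsim h_2^2e^{-h_2}/t^3$;
\item[(ii)] some element of $\L$ independent of $Z$ annihilates $\bar q_1$;
\item[(iii)] $\dim\ker Z\ge3$.
\end{enumerate}
\end{lemma}

\begin{proof}
By Assumption~\ref{A3} there is a linear relation between $I,\bar U,Z$. Applying it to $\bar q_1$ shows that it does not involve $I$. So $\bar U=\pm Z$, $ZK=0$, and \eqref{split} applies.

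\medskip\noindent{\bf Upper bound on $V$.} We claim that
\begin{equation}\label{Vup}
\sigma:=\|V\|+h_2/t\lesssim\eta .
\end{equation}
Otherwise, after extraction, $\eta/\sigma\to0$, $V/\sigma\to\bar V$ and $h_2/(t\sigma)\to\beta$. Then $\bar V\bar q_1=0$, $\bar V\bar q_2=-\beta\bar q_2$ and $\|\bar V\|+\beta=1$, so $\bar V\ne0$. The matrices $Z$ and $\bar V$ are orthogonal to each other and annihilate $\bar q_1$, so $I,Z,\bar V$ are independent. Since $ZK=0$ and $\bar VK\subset K$, this contradicts Assumption~\ref{A3}. The inequality in (i) follows from \eqref{eta} and \eqref{Vup}.

\medskip\noindent{\bf Lower bound on $V$.} We claim that
\begin{equation}\label{Vlow}
\|V\|^2/(tQ)\to\infty .
\end{equation}
Otherwise $\|V\|\le C\sqrt{tQ}$ on a subsequence, with $C\ge1$. Put $\Lambda:=4Ct\sqrt{tQ}$. If $h_i>\Lambda$, then $U_{ii}\ge ah_i/t-\|V\|\ge h_i/(2t)$, and \eqref{entries} gives $h_i^2e^{-h_i}\le4t^2Q$. Such an $h_i$ exceeds $1$, since otherwise $h_i^2\le4et^2Q<\Lambda^2$. Hence $h_ie^{-h_i}\le4t^2Q$, and Lemma~\ref{schur} gives $\delta\lesssim tQ$. This contradicts criticality.

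Since $\|V\|^2\lesssim te^{h_2}Q$ by \eqref{eta} and \eqref{Vup}, relation \eqref{Vlow} forces $h_2\to\infty$. Since $\|Vq_1\|^2=\|Uq_1\|^2\lesssim tQ$, it also shows that any limit point of $V/\|V\|$ annihilates $\bar q_1$. This proves (i) and (ii).

\medskip\noindent{\bf The kernel of $Z$.} Suppose that $\ker Z=K$, and use blocks with $r=2$. By Assumption~\ref{A1} there is $W\in\L$ with $W_{11}=U_{11}$, $W_{12}=U_{12}$, $W_{22}=0$ and $\|W\|\lesssim\|Uq_1\|\lesssim\sqrt{tQ}$. For a constant $C$, let
\[
Y:=U-W+\theta H+CtQ\,I,\qquad\theta:=\frac{CtQe^{h_2}-U_{22}}{h_2}.
\]
Criticality and \eqref{gap} give $t^2Qe^{h_2}=o(h_2)$, and so $t|U_{22}|=o(\sqrt{h_2})$ by \eqref{entries}. Hence $t\theta\to0$ and $Y\to Z$. In particular the trailing block of $Y$ is eventually $\succeq cI$, with $c>0$ independent of $C$.

The leading block of $Y$ is $CtQ\diag(1,1+e^{h_2})$. Its lower block $G$ does not depend on $C$, and has columns of squared norms $O(tQ)$ and $O(tQe^{h_2})$. Thus $G^TG\preceq O(tQ)\diag(1,e^{h_2})$, and $Y\succeq0$ for $C$ large. For $i\ge3$ the entries $U_{ii}$ stay away from zero, so $e^{-h_i}\lesssim Q$ by \eqref{entries}. Therefore $\delta\lesssim\tr(Ye^{-H})\lesssim tQ$, again a contradiction.
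\end{proof}

\begin{theorem}[few moments]\label{poly}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] Under Assumptions~\ref{A3} and~\ref{A4}, $\kappa(\delta)\lesssim\delta^{-3/2}\ell$.
\item[(ii)] Under Assumption~\ref{A3}, $\kappa(\delta)\lesssim\delta^{-2}\ell$.
\item[(iii)] Under Assumption~\ref{A2}, $\kappa(\delta)\lesssim\delta^{-\gamma}$ for some $\gamma$ depending on $\L$.
\end{enumerate}
For $n\ge4$ these bounds are generic when $2m\le n+4$, $m\le n$ and $m\le n+1$ respectively.
\end{theorem}

\begin{proof}
(i) Lemma~\ref{critical} and Assumption~\ref{A4} exclude critical sequences. Hence $\alpha\gtrsim\delta/(1+t)$, and Theorem~\ref{norm} concludes.

(ii) Suppose that $Q\ell/\delta^2\to0$ along a sequence. It is critical, because $1+t\lesssim1/\delta$. If $h_2\le\frac12\log t$, Lemma~\ref{critical}(i) and \eqref{sqrt} give $Q\gtrsim t^{-7/2}\gtrsim\delta^2$. Otherwise, using \eqref{gap} as well,
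\[
Q\gtrsim\frac{h_2e^{-h_2}}t\cdot\frac{\log t}{t^2}\gtrsim\frac{\delta^2}{\log t}\gtrsim\frac{\delta^2}\ell .
\]
Both cases contradict the choice of the sequence.

(iii) If no $\gamma$ works, choose the $k$-th pair with $Q\le(\delta/2)^k$. Then $Q=o(\delta^C)$ for every fixed $C$, and the sequence is critical. We have $h_2/t\to0$, since $h_2\ge\beta t$ with $\beta>0$ would give $Q\ge e^{-t}\gtrsim\delta^{1/\beta}$ by \eqref{entries} and \eqref{gap}. So $ZK=0$, Assumption~\ref{A2} gives $\bar U=\pm Z$, and \eqref{split} applies.

By the same assumption, no limit point of $V/\|V\|$ annihilates $K$. As $t\eta\to0$ by \eqref{eta}, we obtain
\[
\|V\|\lesssim\|Vq_1\|+\|Vq_2\|\lesssim\eta+h_2/t\lesssim(1+h_2)/t .
\]
Extract so that $h_i/(1+h_2)$ is bounded for $i\le r$ and tends to infinity for $i>r$. The trailing block of $U=aH/t+V$ is then positive semidefinite. For $i\le r$, \eqref{gap} bounds $e^{h_i}$ by a constant times a fixed power of $1/\delta$, so $\|Uq_i\|=o(\delta)$ by \eqref{entries}. Hence $Y:=U+o(\delta)I\succeq0$ for a suitable scalar term, and
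\[
\delta\lesssim\tr(Ye^{-H})\le n\sqrt Q+o(\delta)=o(\delta),
\]
which is absurd. The last assertion follows from Lemma~\ref{generic}.
\end{proof}

\section{Persistent ill-conditioning}\label{s:sharp}

Each lower bound comes from a configuration of matrices in a model space $\L^\circ$. The next lemma transports it to all nearby spaces. From now on, blocks and entries refer to the standard basis.

\begin{lemma}\label{persist}
Let finitely many matrices $M_a$ be given, each in $\L^\circ$ or in $(\L^\circ)^\perp$, together with linear maps $\Phi_a$ on $\S^n$ and matrices $D_a\in\S^n$. Suppose that
\begin{equation}\label{regular}
\bigl(\Omega,(W_a)_a\bigr)\mapsto\bigl(\Phi_a(W_a+[M_a,\Omega])\bigr)_a
\end{equation}
is onto $\prod_a\Phi_a(\S^n)$, where $\Omega$ is skew-symmetric and $W_a$ ranges over the space chosen for $M_a$. Then for $(\L,\ep)$ near $(\L^\circ,0)$ there are an orthogonal conjugate $\L_\ep$ of $\L$ and matrices $M_{a,\ep}$ in $\L_\ep$, respectively $\L_\ep^\perp$, such that
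\[
\Phi_a(M_{a,\ep})=\Phi_a(M_a+\ep D_a).
\]
They are smooth in $(\L,\ep)$, and equal $\L^\circ$ and $M_a$ at $(\L^\circ,0)$.
\end{lemma}

\begin{proof}
Let $P_a$ be the orthogonal projection onto $\L$, respectively $\L^\perp$. Seek $M_{a,\ep}$ in the form $e^{-\Omega}P_a(M_a+W_a)e^{\Omega}$. At the base point, the derivative of the equations in the unknowns $(\Omega,(W_a)_a)$ is \eqref{regular}. The implicit function theorem applies.
\end{proof}

Throughout, $h:=\log(1/\ep)$ with $\ep\downarrow0$. We bound margins from below as follows. Suppose that $H\in(\L_\ep)_+$ satisfies $He_i=0$ for $i<r$ and $He_r=he_r$, where $r\ge2$. Then $\tr(Ye^{-H})\ge\sum_{i<r}Y_{ii}+\ep Y_{rr}$ for $Y\succeq0$. By Lemma~\ref{dict}, the margin at $H$ is $\gtrsim\ep^2$ unless, along some sequence $\ep\to0$, there are matrices with
\begin{equation}\label{test}
Y\in(\L_\ep)_+,\qquad\|Y\|=1,\qquad Ye_i=o(\ep)\ \ (i<r),\qquad Y_{rr}=o(\ep).
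\end{equation}

\begin{theorem}[sharpness]\label{sharp}
Let $n\ge6$. Each of the following bounds holds as $\delta\to0$ for all $\L$ in a nonempty open set.
\begin{enumerate}
\item[(i)] If $3\le m\le n$, $\kappa(\delta)\gtrsim\delta^{-3/2}\ell$.
\item[(ii)] If $(n+5)/2\le m\le n$, $\kappa(\delta)\gtrsim\delta^{-2}\ell$.
\item[(iii)] If $n+2\le m\le N-2$, $\log\kappa(\delta)\gtrsim\delta^{-1/2}\ell$.
\item[(iv)] If $m=n+1$ and $\gamma>0$ is prescribed, $\kappa(\delta)\gtrsim\delta^{-\gamma}$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf (i) A double eigenvalue.} Let $Z:=0_2\oplus I_{n-2}$ and
\[
\L^\circ:=\spn(Z,\ I,\ E_{12},\ E_{22}+E_{13},\ E_{14},\dots,E_{1m}).
\]
The leading blocks of $\L^\circ$ fill $\S^2$, and the kernel of $M\mapsto Me_1$ on $\L^\circ$ is $\R Z$. Apply Lemma~\ref{persist} to $Z$, with $\Phi$ extracting the first two columns. The map \eqref{regular} is onto, because $[Z,\Omega]$ has zero leading block and arbitrary lower block. We obtain $Z_\ep=\diag(0,\ep)\oplus T_\ep\in\L_\ep$ with $T_\ep$ near $I$. Let $H:=(h/\ep)Z_\ep$.

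By continuity, $M\mapsto Me_1$ is uniformly bounded below on the orthogonal complement of $Z_\ep$ in $\L_\ep$. So \eqref{test} with $r=2$ implies $Y=aZ_\ep+o(\ep)$ with $|a|\asymp1$, which contradicts $Y_{22}=o(\ep)$. The margin is thus $\gtrsim\ep^2$.

Choose a bounded $W\in\L_\ep$ with leading block $\diag(0,1)$. Then $U:=Z_\ep-\ep W$ has zero leading block and lower block $O(\ep)$. The trailing eigenvalues of $H$ are $\asymp h/\ep$, so $Q(U)\lesssim\ep^3/h$. Taking $\ep\asymp\sqrt\delta$ proves (i).

\medskip\noindent{\bf (ii) A triple eigenvalue.} Here $m\ge6$ and $n-m+1\le m-4$, so there is an injection $\pi$ of $\{m,\dots,n\}$ into $\{2,3\}\cup\{6,\dots,m-1\}$. Let
\[
Z:=0_3\oplus I_{n-3},\qquad V:=E_{22}+4E_{33}+\sum_{j=m}^nE_{\pi(j)j},
\]
\[
\L^\circ:=\spn(Z,\ V,\ I,\ E_{12},\ E_{13},\ E_{23}+E_{14},\ E_{33}+E_{15},\ E_{16},\dots,E_{1,m-1}).
\]
The leading blocks fill $\S^3$. On $\L^\circ$, the map $M\mapsto Me_1$ has kernel $\spn(Z,V)$ and image $\spn(e_1,\dots,e_{m-1})$.

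Apply Lemma~\ref{persist} to $Z$ and $V$, where $\Phi_1$ extracts the first three columns and $\Phi_2(M):=(Me_1,M_{23})$. The first component of \eqref{regular} is onto as in (i). For $i=\pi(j)$ and $\Omega=e_ie_1^T-e_1e_i^T$, the commutator $[Z,\Omega]$ is $0$ or $E_{1i}$, so it can be cancelled by $W_1$. Meanwhile $[V,\Omega]e_1=V_{ii}e_i+e_j$. Together with the vectors $W_2e_1$, these span $\R^n$. Finally, $\Omega=e_3e_2^T-e_2e_3^T$ affects only the last coordinate, where $[V,\Omega]_{23}=3$. So \eqref{regular} is onto.

We obtain $Z_\ep=\diag(0,\ep,3\ep)\oplus T_\ep$ and $V_\ep$ in $\L_\ep$, with $V_\ep e_1=0$. After rescaling, $V_\ep$ has leading block $\diag(0,1,v)$ with $v\ge7/2$. Let $H:=(h/\ep)Z_\ep$.

As in (i), condition \eqref{test} with $r=2$ implies $Y=aZ_\ep+a'V_\ep+o(\ep)$ with bounded coefficients. From $Y_{22}=o(\ep)$ we get $a'=-a\ep+o(\ep)$, and so $a$ is positive and bounded away from zero. Then $Y_{33}=a\ep(3-v)+o(\ep)<0$, which is impossible. The margin is thus $\gtrsim\ep^2$.

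The matrix $U:=Z_\ep-\ep V_\ep$ has zero first row and $U_{22}=U_{23}=0$. The other entries of its second and third rows are $O(\ep)$. Their weights in $Q$ are $O(\ep^2/h)$ and $O(\ep^3)$ respectively. Hence $Q(U)\lesssim\ep^4/h$, which proves (ii).

\medskip\noindent{\bf (iii) A common kernel.} Let $\tau_r:=rn-\binom r2$ be the number of independent entries in the first $r$ columns of a symmetric matrix. Note that $\tau_{n-2}=N-3$.

\smallskip\noindent{\sl The model.} Suppose first that $m\le N-3$. Let $r$ be the least integer with $\tau_r\ge m$, and put $s:=n-r$ and $\nu:=\tau_r+1-m\ge1$. Then $r,s\ge2$. If $r=2$ we have $\nu=2n-m\le s$. If $r\ge3$ we have $\nu\le\tau_r-\tau_{r-1}=s+1$.

We select $\nu$ disjoint pairs of positions in an $s\times r$ matrix. For $r\ge3$, pair consecutive positions, read column by column. For $r=2$, where $s\ge4$, take the first $\nu$ of the pairs
\[
\{(1,1),(2,1)\},\quad\{(1,2),(2,2)\},\quad\{(i,1),(i+1,2)\}\ \ (3\le i<s),\quad\{(s,1),(3,2)\}.
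\]
In both cases every pair meets two different rows, the first pair is $\{(1,1),(2,1)\}$, and the only pair that can lie within the last column is $\{(1,r),(2,r)\}$. Let $F_k$ be supported on the $k$-th pair, with entries $1,-1$ if $k=1$ and $1,1$ otherwise. Let $\Delta_0:=I_s$, and let $\Delta_1$ be traceless and diagonal with distinct diagonal entries.

If $m=N-2$, take instead $r=n-2$, $s=2$, $\nu=1$, $F_1=(I_2\ \,0)$, $\Delta_0=I_2$, and a basis $\Delta_1,\Delta_2$ of the traceless matrices in $\S^2$.

In all cases the matrices $\Delta_aF_k$ are linearly independent and $F_1e_r=0$. With $J:=E_{rr}-E_{11}\in\S^r$, set
\[
M_a:=0_r\oplus\Delta_a,\qquad R_k:=\begin{pmatrix}J&F_k^T\\F_k&0\end{pmatrix},\qquad B:=R_1 .
\]
Let $\L^\circ$ consist of the matrices that are orthogonal to all $R_k$ and have their trailing block in the span of the $\Delta_a$. This space has dimension $m+1$ and contains $I$. Its elements whose first $r$ columns vanish are exactly the combinations of the $M_a$.

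\smallskip\noindent{\sl Persistence.} Apply Lemma~\ref{persist} to the $M_a\in\L^\circ$ and to $B\in(\L^\circ)^\perp$. For $M_a$, extract the first $r$ columns. For $B$, extract the last column of the lower block, and the component of the trailing block orthogonal to all $\Delta_a$. We check surjectivity using
\[
\Omega=\begin{pmatrix}\Omega'&-G^T\\G&0\end{pmatrix}.
\]
The first $r$ columns of $W_a$ are subject only to the constraints $\tr(R_kW_a)=0$. The numbers $\tr(R_k[M_a,\Omega])=2\tr(G^T\Delta_aF_k)$ can be prescribed freely, by independence. So the components belonging to the $M_a$ are jointly onto, and they can be kept at zero whenever $G$ is orthogonal to all $\Delta_aF_k$.

Consider now the components belonging to $B$. The trailing one can be adjusted on its own, since $(\L^\circ)^\perp$ contains $0_r\oplus T$ for every $T$ orthogonal to the $\Delta_a$. The other one equals
\[
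Fe_r+F_1\Omega'e_r-Ge_r,\qquad F\in\spn(F_1,\dots,F_\nu).
\]
If the position $(i,r)$ lies in the support of no $F_k$, then $G=-e_ie_r^T$ is admissible and produces $e_i$. If it is paired with a position in another column, some $F_k$ produces $e_i$. If $\{(1,r),(2,r)\}$ is a pair, some $F_k$ produces $e_1+e_2$, and $\Omega'e_r=e_1$ produces $e_1-e_2$. So \eqref{regular} is onto.

We obtain $M_{0,\ep}=\ep E_{rr}\oplus\Delta_{0,\ep}$ and $M_{a,\ep}=0_r\oplus\Delta_{a,\ep}$ for $a\ge1$, all in $\L_\ep$, and $B_\ep=B_0+O(\ep)$ in $\L_\ep^\perp$. The trailing block of $B_0$ lies in the span of the $\Delta_a$ and is orthogonal to the nearby $\Delta_{a,0}$, so it vanishes. Thus $\tr(B_0M)$ depends only on the first $r-1$ columns of $M$ and on $M_{rr}$, whose coefficient $(B_0)_{rr}$ is near $1$.

\smallskip\noindent{\sl Estimates.} Let $H:=(h/\ep)M_{0,\ep}$, and suppose that \eqref{test} holds. After extraction, $Y$ tends to an element of $\L_0$ whose first $r$ columns vanish. By semicontinuity of the rank, this limit equals $\sum_ac_aM_{a,0}$ for some $c_a$. The matrices $Y':=Y-\sum_ac_aM_{a,\ep}\in\L_\ep$ tend to zero, so
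\[
0=\tr(B_\ep Y')=\tr(B_0Y')+o(\ep)=-(B_0)_{rr}\,c_0\,\ep+o(\ep).
\]
Hence $c_0=0$. But the span of the $M_{a,0}$ with $a\ge1$ is close to a space of traceless matrices, so it contains no nonzero positive semidefinite matrix. This contradiction shows that the margin is $\gtrsim\ep^2$. On the other hand $Q(M_{1,\ep})\lesssim e^{-h/(2\ep)}$, because $\Delta_{0,\ep}\succeq\frac12I$. This proves (iii).

\medskip\noindent{\bf (iv) The threshold.} We may assume that $\gamma$ is large. Let $\L'$ be the model of (iii) for $n+2$ moments, where $r=2$. It contains $Z:=(2\gamma)^{-1}P\oplus I_{n-2}$, where $P$ is the orthogonal projector onto $(1,1)^T$. Let $\L^\circ$ be a hyperplane of $\L'$ containing $I,Z,M_1$ but not $M_0$. The first two columns of $\L^\circ$ and of $\L'$ fill the same space. Hence the map \eqref{regular} for the first two columns of $Z$ and $M_1$ has the same image whether it is formed with $\L^\circ$ or with $\L'$. It is onto by (iii), since $Z$ is close to $M_0$.

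So every $\L$ near $\L^\circ$ has a nearby conjugate $\L_0$ containing $Z_0=(2\gamma)^{-1}P\oplus T$ with $T\succeq\frac12I$, and a nonzero $U=0_2\oplus\Delta$. An element of $\L^\circ_+$ with zero leading block is a multiple of $M_1$, hence zero. By compactness, $Y_{11}+Y_{22}\gtrsim1$ for unit $Y\in(\L_0)_+$. The matrix $H:=2\gamma hZ_0$ has eigenvalues $0,h$ in its leading block, and at least $\gamma h$ in its trailing block. The margin is therefore $\gtrsim\ep$, while $Q(U)\lesssim\ep^\gamma$.
\end{proof}

\begin{remark}
A linear pre-conditioner that does not depend on $b$ changes margins and curvatures by constant factors, so it cannot improve these orders. Also, $y^T\nabla^2f(y)y$ is the variance of the $h_i$ under the weights $p_i$, which is at least $p_1(\tr HX)^2\ge\delta_y^2\|y\|^2/n$. The largest eigenvalue of the Hessian is thus at least $\delta_y^2/n$. Consequently (iii) also holds for the ratio of its extreme eigenvalues.
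\end{remark}

\section{Random moment bodies}\label{s:random}

When there are many moments, the worst generic behavior is also the typical one.

\begin{theorem}[Gaussian data]\label{random}
Fix $0<\xi<1/8$ and let $(7/8+\xi)N\le m\le N-2$. Let $\L$ be spanned by $I$ and $m$ independent standard Gaussian elements of $\S^n$. With probability tending to one as $n\to\infty$, this space satisfies $\log\kappa(\delta)\asymp\delta^{-1/2}\ell$ as $\delta\to0$.
\end{theorem}

\begin{proof}
The upper bound holds almost surely, by Lemma~\ref{generic} and Theorem~\ref{norm}. For the lower bound, $\L^\perp$ has the law of the span of $d\ge1$ independent standard Gaussian traceless matrices $R_1,\dots,R_d$. Let $s:=\lfloor(1-\xi)n/2\rfloor$ and $r:=n-s$. Since $1-8\xi<(1-\xi)^3$, we have $d\le\frac12(1-\xi)\dim\S^s$ for large $n$.

\medskip\noindent{\bf Choice of coordinates.} By the semicircle law, with probability tending to one, $B:=R_1$ is invertible and has at least $s$ eigenvalues of each sign. Its quadratic form then vanishes on a subspace of dimension $s$. In an orthonormal basis depending only on $B$, its trailing block is zero and its lower block $G$ has rank $s$. The form cannot vanish on $\ker G\oplus\R^s$, whose dimension is $r>n/2$. Adjusting the basis and the sign of $B$, we may assume that $Ge_r=0$ and $B_{rr}<0$.

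\medskip\noindent{\bf A positive semidefinite element.} Given $B$, the trailing blocks of $R_2,\dots,R_d$ become independent standard Gaussians in $\S^s$ when their components along $I_s$ are multiplied by $(1-s/n)^{-1/2}$. This invertible operation preserves positive semidefiniteness. We use \cite[Theorem I and Proposition 2.4]{ALMT} in the following form: a uniformly random subspace of $\R^p$ of dimension at most $(1-\xi)p/2$ meets a self-dual cone only at the origin, with probability tending to one as $p\to\infty$.

So, with probability tending to one, these trailing blocks are linearly independent and their span contains no nonzero positive semidefinite matrix. By separation, some $T\succ0$ is orthogonal to them. Then $0_r\oplus T\in\L$.

\medskip\noindent{\bf Rotation.} Let
\[
\Omega:=\begin{pmatrix}0&G^T\\-G&0\end{pmatrix},\qquad\L_\ep:=e^{-\ep\Omega}\L e^{\ep\Omega},\qquad B_\ep:=e^{-\ep\Omega}Be^{\ep\Omega}\in\L_\ep^\perp .
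\]
The trailing block of $B_\ep$ is $2\ep GG^T+O(\ep^2)\succeq c\ep I$, and the last column of its lower block is $O(\ep)$. Matrices as in \eqref{test} would therefore satisfy $0=\tr(B_\ep Y)\ge c\ep-o(\ep)$. So there are none.

The map $(\beta,T')\mapsto\bigl(\tr R_k(\beta E_{rr}\oplus T')\bigr)_k$ is onto $\R^d$, since $B_{rr}\ne0$, $B$ has zero trailing block, and the other trailing blocks are independent. Hence $\L_\ep$ contains a matrix $Z_\ep=\beta_\ep E_{rr}\oplus T_\ep$ with $T_\ep=T+O(\ep)$. The equation $\tr(B_\ep Z_\ep)=0$ shows that $\beta_\ep$ is positive and $\asymp\ep$. The margin at $H:=(h/\beta_\ep)Z_\ep$ is thus $\gtrsim\ep^2$.

Finally $\dim\S^s>d$, so $\L_\ep$ contains a unit matrix $U$ supported on the trailing block. It satisfies $Q(U)\lesssim e^{-c'h/\ep}$ with $c'>0$.
\end{proof}

\section{Convergence rates}\label{s:conv}

Consider the gradient method $y_{k+1}=y_k-2\nabla f(y_k)$ with $y_0=0$. Its linearization at a minimizer $y^\star$ has spectral radius $1-2\alpha_{y^\star}$, so $\kappa$ measures its worst local rate. The next result shows that $\kappa$ also controls the whole trajectory. The corresponding bounds in \cite{H} are $O(k^{-1/2})$ for the residual, and $O(n^{1+\sqrt2/\delta}\log(1/\varepsilon))$ for the number of iterations.

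\begin{theorem}\label{rates}
Let Assumption~\ref{A1} hold.
\begin{enumerate}
\item[(i)] Uniformly in $b\in\M$ and $k\ge2$, $\|\nabla f(y_k)\|\lesssim(\log k/k)^{2/3}$.
\item[(ii)] If $b$ is an interior point with margin $\delta$, and $0<\varepsilon<1$, then $\|\nabla f(y_k)\|\le\varepsilon$ after $O\bigl(\delta^{-3/2}\ell+\kappa(\delta/2)\log(1/\varepsilon)\bigr)$ iterations.
\end{enumerate}
In particular, $O(\delta^{-2}\ell\log(2/\varepsilon))$ iterations suffice for generic data with $m\le n$.
\end{theorem}

\begin{proof}
We use three standard estimates, proved in \cite[Section 7]{H}. A gradient step with step size at most $2$ does not increase $\|\nabla f\|$. Each iteration decreases $f$ by at least $\|\nabla f(y_k)\|^2$. Finally, $f(y_k)\le f(z)+\|z\|^2/(4k)$ for every $z$. Together they give
\begin{equation}\label{basic}
k\|\nabla f(y_{2k})\|^2\le f(z)-\inf f+\frac{\|z\|^2}{4k}.
\end{equation}

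(i) Let $S(b):=\inf f$. This function is upper semicontinuous on $\M$, being an infimum of affine functions. In the interior, its gradient is minus the minimizer. The origin is interior to $\M$, so for $0<\theta\le1$ the target $(1-\theta)b$ has margin $\gtrsim\theta$. By Theorem~\ref{norm}, its minimizer satisfies $\|z_\theta\|\lesssim\theta^{-1/2}\log(2/\theta)$. Therefore
\[
f(z_\theta)-\inf f=S((1-\theta)b)-S(b)-\theta b^Tz_\theta\le\int_0^\theta\|z_u\|\,du+\theta\|z_\theta\|\lesssim\theta^{1/2}\log(2/\theta).
\]
Take $z=z_\theta$ with $\theta=(\log k/k)^{2/3}$ in \eqref{basic}, and use monotonicity for odd indices.

(ii) With $z=y^\star$, \eqref{basic} shows that the residual is at most $\delta/2$ after $O(1+\|y^\star\|/\delta)=O(\delta^{-3/2}\ell)$ iterations. From then on it is at most $\delta/2$ on every segment $[y_k,y_{k+1}]$, so $\delta_y\ge\delta/2$ on these segments. If $\Gamma$ is the mean of the Hessian on a segment, then $\nabla f(y_{k+1})=(I-2\Gamma)\nabla f(y_k)$ and $\|I-2\Gamma\|\le1-1/\kappa(\delta/2)$. This proves (ii), and Theorem~\ref{poly} gives the last assertion.
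\end{proof}

\begin{remark}
The exponent $2/3$ is optimal on the open set of Theorem~\ref{sharp}(i). Work in $\L_0$, and let $b=\mathcal A(X^\star)$ with $X^\star$ the density matrix proportional to $\diag(1,e^{-1},0,\dots,0)$. Any density matrix with these moments is orthogonal to $Z_0$, hence supported on the leading block, hence equal to $X^\star$. So $X(y_k)\to X^\star$, $h_2\to1$, and $q_1\to e_1$ up to sign. It follows that
\[
\|Z_0q_1\|^2+\|Z_0q_2\|^2\lesssim\tr(Z_0X(y_k))\lesssim\|\nabla f(y_k)\|.
\]
Write $H/t=aZ_0+V$ with $V$ orthogonal to $Z_0$. Then $\|V\|\lesssim\|Vq_1\|\lesssim\|Z_0q_1\|$. Applying $H/t$ to $q_2$ gives $h_2/t\lesssim\|Z_0q_1\|+\|Z_0q_2\|$, and so $\|\nabla f(y_k)\|\,\|y_k\|^2\gtrsim1$. A residual $o(k^{-2/3})$ would imply $\|y_k\|=o(k^{1/3})$ and violate this inequality.
\end{remark}

\section{Conclusion}

For generic data, the number of moments decides how fast the conditioning of the maximum entropy problem can deteriorate near the boundary. Up to $m=n$ the growth is polynomial with a universal exponent. From $m=n+2$ on it can be a stretched exponential, which neither a small perturbation of the data nor a fixed linear pre-conditioner removes.

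Our constants come from compactness arguments. The results describe the limit $\delta\to0$ for a fixed body, and they do not say at which margin the asymptotic regime begins. Effective constants for Gaussian data would be needed for a comparison with the experiments of \cite{H}. We also do not know whether the fraction $7/8$ in Theorem~\ref{random} can be replaced by any positive number.

\end{document}
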